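\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\avg}{avg}

\begin{document}
\title{A Universality Theorem for Structured Random SAT}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Models of industrial SAT replace the uniform choice of the variables of a clause by a structured one, based for example on communities or on geometry. We ask what such structure does to satisfiability. Fix $k\ge3$, draw the variable sets of the clauses independently from a distribution on $k$-sets, and choose the signs by fair coins. We assume that the distribution is \emph{spread}, which means, roughly, that no variable has a preferred partner.

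We prove that no such structure can raise the threshold: above the threshold $r_k$ of random $k$-SAT, with high probability every assignment violates linearly many clauses. If, moreover, the $n$ variables are asymptotically equally frequent, then at every density the minimum number of violated clauses and the free energy are those of random $k$-SAT, up to $o(n)$.

For the community model of Barak-Pelleg, Berend and Saunders, with clauses of length $k$ and $o(n^{(k-2)/(2k-2)})$ communities, we show that the satisfiability threshold is exactly $r_k$, for every mixture of clause types. In particular, $k$-partite random $k$-SAT has the same threshold as random $k$-SAT.
\end{abstract}

\section{Introduction}

An instance of $k$-SAT is a conjunction of $m$ clauses over $n$ Boolean variables, each clause being a disjunction of $k$ literals. It is SAT if some assignment satisfies all clauses, and UNSAT otherwise. In \emph{random $k$-SAT} the clauses are independent and uniformly distributed, and the \emph{density} $\alpha=m/n$ stays fixed as $n$ grows. An event holds \emph{with high probability (w.h.p.)} if its probability tends to $1$.

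The phase transition of this model is by now well understood. There is a constant $r_k$, the \emph{satisfiability threshold}, such that the instance is SAT w.h.p.\ for $\alpha<r_k$ and UNSAT w.h.p.\ for $\alpha>r_k$. This was shown for $k=2$ in \cite{CR,Goerdt}, for large $k$ in \cite{DSS}, and for all $k\ge3$ by Carenini \cite{Carenini}; see \cite{OpenAI1,Gamarnik} for another proof. Above $r_k$, linearly many clauses have to be violated \cite{OpenAI2,Panchenko}. Achlioptas and Vorobyev \cite{AV} identified $r_k$ with the value predicted in statistical physics, so that for example $r_3=4.26678\ldots$.

Instances that arise in applications are far from uniform, and many models have been designed to imitate them. They involve communities \cite{GL,BBS}, unequal frequencies of the variables \cite{FKRSS}, or an underlying geometry \cite{BP,BFGLR}. Barak-Pelleg, Berend and Saunders \cite{BBS} studied the threshold in a general community model. They showed that clauses confined to small communities lower it, possibly to $0$. They also asked the opposite question: does an instance become more satisfiable when the variables of each clause are forced to lie in \emph{distinct} communities? For $k=2$ and a fixed number of communities they proved that the threshold remains $1$. Their proof rests on the description of unsatisfiable $2$-SAT instances by bicycles and snakes, and so does not apply to longer clauses.

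In this paper we answer the question for all $k\ge3$, as a special case of a result which does not involve communities at all. We let the variable sets of the clauses follow any distribution under which no variable has a preferred partner, and keep the signs uniformly random. Then, up to $o(n)$ violated clauses, the instance is at most as satisfiable as random $k$-SAT. If all variables are equally frequent, it is, in the same sense, exactly as satisfiable. For equally frequent variables in sufficiently large communities we remove the error term below $r_k$, and find that the threshold itself is $r_k$.

The closest earlier work uses the interpolation method of Franz and Leone \cite{FL} and of Bayati, Gamarnik and Tetali \cite{BGT}, which modifies the clauses one by one. It has served to compare with the uniform model both long-range diluted models on lattices \cite{FT} and spatially coupled formulas \cite{HMU}. To bound satisfiability from above, this method needs a convexity property of the clause distribution, and that property fails already for $k$-partite instances. The same obstacle is well known for Gaussian spin glasses. For balanced multi-species models, Bates and Sohn \cite{BS} obtained one inequality by interpolation, and Chen, Issa and Mourrat \cite{CIM} recently obtained the other by Hamilton--Jacobi methods; see also \cite{Interp}. For Gaussian models on high-dimensional lattices see \cite{EA,ALMP}. A universality result of a different kind, in which the variables are uniform and the signs are correlated, appears in \cite{Polar}.

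We get around the lack of convexity by interpolating on the variables rather than on the clauses. Each variable is cut into two halves, and the halves are glued back in a different way. Because the signs are random, the cost of gluing is a positive semidefinite kernel, whatever the clauses look like. A second interpolation shows that a general distribution may be replaced by one with large communities. Neither step uses a formula for the free energy, or any information on the geometry of the set of solutions.

Section \ref{sec:model} describes the model, Section \ref{sec:results} contains the statements, and Section \ref{sec:proofs} the proofs. Some open questions are listed in Section \ref{sec:conc}.

\section{A Model of Structured Random SAT}\label{sec:model}

Throughout, $k\ge3$ is fixed and the variables are indexed by $[n]=\{1,\ldots,n\}$. Let $\mu=\mu_n$ be a probability measure on the $k$-element subsets of $[n]$. A random instance in $F(n,m,\mu)$ consists of $m$ independent clauses. The variable set of each clause has law $\mu$, and each of its variables is negated independently with probability $1/2$. We write $\alpha n$ for $\lfloor\alpha n\rfloor$ when it stands for a number of clauses. Let $p_u$ be the probability that a clause contains $u$, and $p_{uv}$ the probability that it contains both $u$ and $v$. Thus $\sum_u p_u=k$.

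\begin{definition}
The sequence $(\mu_n)$ is \emph{spread} if $\sum_u\max_{v\ne u}p_{uv}\to0$. It is \emph{balanced} if $\sum_u|p_u-k/n|\to0$.
\end{definition}

\begin{example}\label{ex}
\begin{description}
\item{(a)} Partition $[n]$ into communities $\CC_1,\ldots,\CC_B$ of sizes $h_1,\ldots,h_B$. Call $\mu$ a \emph{community measure} if it is invariant under all permutations that map each community to itself. Since $\sum_{v\ne u}p_{uv}=(k-1)p_u$, symmetry gives $p_{uv}\le(k-1)p_u/(h_j-1)$ for $v\in\CC_j$. Hence community measures are spread whenever $\min_ih_i\to\infty$.

\item{(b)} In the model $F(n,m,B,P)$ of \cite{BBS}, all communities have size $h=n/B$. A clause of type $(k_1,\ldots,k_\ell)$ picks $\ell$ distinct communities uniformly, and then $k_j$ variables uniformly from the $j$-th of them. Its law is denoted by $P_{(k_1,\ldots,k_\ell)}$, and $P$ is a mixture of such laws. We always assume that each type has length $k_1+\cdots+k_\ell=k$. Then we have a community measure with $p_u=k/n$ for all $u$. The case $B=k$, $P=P_{(1,\ldots,1)}$ is \emph{$k$-partite random $k$-SAT}.

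\item{(c)} Let $\mu$ be uniform on the edges of a $D$-regular $k$-uniform hypergraph, in which any two vertices lie in $o(D)$ common edges. Then $\mu$ is spread and balanced. For instance, the edges may be the $k$-term arithmetic progressions modulo a prime $n$. They may also be the $k$-sets contained in $h$ consecutive residues modulo $n$, where $h\to\infty$ arbitrarily slowly.
\end{description}
\end{example}

Assignments are vectors $\sigma$ with entries $\pm1$. Let $H_\I(\sigma)$ be the number of clauses of an instance $\I$ violated by $\sigma$. For a fixed $\beta>0$, put
\[
V(\I)=\min_\sigma H_\I(\sigma),\qquad \Psi(\I)=-\ln\avg_\sigma e^{-\beta H_\I(\sigma)},
\]
where $\avg$ is the average over all assignments. Thus $\I$ is SAT exactly when $V(\I)=0$. We call $\Psi$ the \emph{free energy}. Adding a clause increases it by an amount in $[0,\beta]$, adding an unused variable does not change it, and
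\begin{equation}\label{eq:VPsi}
\beta V(\I)\le\Psi(\I)\le\beta V(\I)+n\ln2 .
\end{equation}

It will be convenient to have a Poisson version of the model. A \emph{weight} on a finite set $X$ is a symmetric function $w:X^k\to[0,\infty)$. For $\x\in X^k$ and $s\in\{\pm1\}^k$, consider the clause which is violated exactly when $\sigma_{x_j}=s_j$ for all $j$. (The $x_j$ need not be distinct.) The random instance $\I_w$ contains a Poisson number of copies of this clause, with mean $2^{-k}w(\x)$, independently for all $\x$ and $s$. Write $\Psi(w)=\E\Psi(\I_w)$ and $\|w\|=\sum_\x|w(\x)|$. The obvious coupling shows that $\Psi(w)$ is non-decreasing in $w$ and that
\begin{equation}\label{eq:lip}
|\Psi(w)-\Psi(w')|\le\beta\|w-w'\| .
\end{equation}
The \emph{degrees} of $w$, and its \emph{codegrees} for $u\ne v$, are
\[
d(u)=k\sum_{x_2,\ldots,x_k}w(u,x_2,\ldots,x_k),\qquad
d(u,v)=k(k-1)\sum_{x_3,\ldots,x_k}w(u,v,x_3,\ldots,x_k).
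\]
A weight is \emph{simple} if it vanishes on tuples with a repeated entry. The \emph{weight of $\mu$ at density $\alpha$} is the simple weight $w(\x)=\alpha n\,\mu(\{x_1,\ldots,x_k\})/k!$. It has $d(u)=\alpha np_u$ and $d(u,v)=\alpha np_{uv}$, and $\I_w$ is an instance in $F(n,m,\mu)$ with $m$ Poisson of mean $\alpha n$.

Our reference model is the instance $\U(N,\alpha)$ given by the constant weight on $[N]$ with $\|w\|=\alpha N$. Put $\psi_N(\alpha)=\E\Psi(\U(N,\alpha))/N$. The limits
\[
\psi(\alpha)=\lim_{N\to\infty}\psi_N(\alpha),\qquad e_k(\alpha)=\lim_{N\to\infty}\frac{\E V(\U(N,\alpha))}{N}
\]
exist (see \cite{BGT}, or \cite[Section 2]{Panchenko}). By \eqref{eq:lip}, the functions $\psi_N$ and $\psi$ are $\beta$-Lipschitz, so that $\psi_N\to\psi$ uniformly on bounded intervals. By \cite[Theorem 1.1 and (1.4)]{Panchenko}, the model $\U(N,\alpha)$ has threshold $r_k$, and
\begin{equation}\label{eq:ek}
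e_k(\alpha)=0\quad(\alpha\le r_k),\qquad e_k(\alpha)>0\quad(\alpha>r_k).
\end{equation}

\section{The Main Results}\label{sec:results}

Our main theorem places a spread model between two extremes. One is random $k$-SAT of the same density. The other is a union of disjoint random $k$-SAT instances, in which every variable keeps its frequency.

\begin{thm}\label{thm:main}
Let $(\mu_n)$ be spread, let $\alpha,\eps>0$ be fixed, and let $\I$ be a random instance in $F(n,\alpha n,\mu_n)$.
\begin{description}
\item{(a)} W.h.p., $V(\I)/n\ge e_k(\alpha)-\eps$.
\item{(b)} Suppose that $\sum_{u:\,p_u>K/n}p_u\to0$ for some constant $K$. Then w.h.p.
\[
\frac{V(\I)}{n}\le\frac1n\sum_{u=1}^ne_k\Bigl(\frac{\alpha np_u}{k}\Bigr)+\eps .
\]
\item{(c)} If $(\mu_n)$ is balanced, then $V(\I)/n\to e_k(\alpha)$ in probability.
\end{description}
For every fixed $\beta>0$, the same statements hold with $\Psi$ and $\psi$ in place of $V$ and $e_k$.
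\end{thm}

Part (a) makes no assumption on the frequencies $p_u$. Together with \eqref{eq:ek}, the theorem immediately gives the following.

\begin{cor}\label{cor}
Let $(\mu_n)$ be spread, and let $\I$ be a random instance in $F(n,\alpha n,\mu_n)$.
\begin{description}
\item{(a)} If $\alpha>r_k$, then $\I$ is UNSAT w.h.p. Moreover, $V(\I)\ge cn$ w.h.p., where $c>0$ depends only on $k$ and $\alpha$.
\item{(b)} If $\alpha\le r_k$ and $(\mu_n)$ is balanced, then w.h.p.\ some assignment satisfies all but $o(n)$ clauses of $\I$.
\end{description}
\end{cor}

When the communities are large, we can satisfy all the clauses. The communities may have different sizes, and the clauses may connect them in any pattern.

\begin{thm}\label{thm:exact}
\begin{description}
\item{(a)} Let $\mu_n$ be community measures with $\sum_{i}h_i^{-(k-2)/k}\to0$. Suppose that $p_u\le\kappa k/n$ for all $u$, where $\kappa\ge1$ is a constant. Then a random instance in $F(n,\alpha n,\mu_n)$ is SAT w.h.p.\ if $\alpha<r_k/\kappa$, and is UNSAT w.h.p.\ if $\alpha>r_k$.
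\item{(b)} If $B=o\bigl(n^{(k-2)/(2k-2)}\bigr)$, then the satisfiability threshold of $F(n,m,B,P)$ is $r_k$, for every mixture $P$ of clause types of length $k$.
\end{description}
\end{thm}

Part (b) is the analogue for all $k\ge3$ of the $2$-SAT result \cite[Theorem 3.8]{BBS}, and it also allows $B$ to grow. Table \ref{table} collects the conclusions.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
Model & $\alpha<r_k$ & $\alpha>r_k$\\
\midrule
spread & depends on $\mu$ & $V\ge(e_k(\alpha)-o(1))n$\\[3pt]
spread and balanced & $V=o(n)$ & $V=(e_k(\alpha)+o(1))n$\\[3pt]
$F(n,m,B,P)$, $B=o(n)$ & $V=o(n)$ & $V=(e_k(\alpha)+o(1))n$\\[3pt]
$F(n,m,B,P)$, $B=o\bigl(n^{(k-2)/(2k-2)}\bigr)$ & SAT & $V=(e_k(\alpha)+o(1))n$\\
\bottomrule
\end{tabular}
\caption{Behaviour, w.h.p., of an instance of density $\alpha$.}
\label{table}
\end{table}

\begin{rem}
\begin{description}
\item{(a)} Both bounds in Theorem \ref{thm:main} are attained: the first by random $k$-SAT, and the second by a union of two disjoint random $k$-SAT instances on $n/2$ variables each, of arbitrary densities. The latter example also shows that balance is needed in part (c).
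\item{(b)} Spreadness is needed in part (c) as well. If $P=P_{(k)}$ and $h$ is fixed, then at every positive density a positive fraction of the communities contain all $2^k$ clauses on some $k$ variables.
\item{(c)} The error $o(n)$ in Corollary \ref{cor}.(b) cannot be removed in general. If $P=P_{(k)}$ and $h=o(\ln n/\ln\ln n)$, the instance is UNSAT w.h.p.\ at every positive density \cite[Theorem 3.2]{BBS}. The corollary shows that, as long as $h\to\infty$, this collapse of the threshold is due to a vanishing fraction of the clauses.
\end{description}
\end{rem}

The proof of Theorem \ref{thm:main} is based on two propositions. Given a partition of $X$ into \emph{blocks}, call $w$ a \emph{block weight} if $w(\x)$ depends only on the blocks containing $x_1,\ldots,x_k$. To \emph{merge} two blocks is to replace them by their union, and to average $w$ over every product of $k$ blocks of the new partition. This preserves $\|w\|$ and does not increase the maximum degree. The first proposition says that merging can only help, up to a small error.

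\begin{prop}\label{prop:merge}
Let $w$ be a block weight with all degrees at most $\Lambda$, and let $w'$ be obtained by merging two blocks of the same size $h\ge2$. Then
\[
\Psi(w')\le\Psi(w)+Ch^{3/4},
\]
where $C$ depends only on $\beta$ and $\Lambda$.
\end{prop}

The second proposition creates blocks where there are none. Call a sequence of simple weights on $[n]$, $n\to\infty$, \emph{tame} if the degrees are bounded by a constant $\Lambda$ and the maximum codegree $\eta=\eta(n)$ tends to $0$. For a vector $\nu=(\nu_1,\ldots,\nu_n)$ of non-negative integers, replace each variable $u$ by $\nu_u$ copies, and give each tuple of copies of $x_1,\ldots,x_k$ the weight $w(x_1,\ldots,x_k)$. The result is a block weight $w^\nu$, in which the copies of each variable form a block.

\begin{prop}\label{prop:clone}
Let $w$ be tame, let $L\ge2$ be a fixed integer, and let $\xi_1,\ldots,\xi_n$ be independent Bernoulli variables with mean $1/L$. Then
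\[
\E\Psi\bigl(w^{L\xi}\bigr)=\Psi(w)+o(n).
\]
\end{prop}

In words, we may discard all but a random $1/L$ fraction of the variables, provided we take $L$ copies of each survivor.

\section{Proofs}\label{sec:proofs}

The \emph{Gibbs measure} of an instance gives $\sigma$ a probability proportional to $e^{-\beta H(\sigma)}$. We denote by $\sigma^1,\sigma^2,\ldots$ independent samples from it, and by $\langle\cdot\rangle$ the average over these samples. Put $b=1-e^{-\beta}$.

We begin with the inequality that the usual interpolation \cite{FL,BGT} does provide. Its Gaussian counterpart is the bound of \cite{BS}.

\begin{lem}\label{lem:sep}
Let $w$ be a block weight, or the weight of a community measure. Let the parts $\CC_i$ have sizes $h_i$, and let $d_i$ be the degree of the variables in $\CC_i$. Then
\[
\Psi(w)\le\sum_ih_i\,\psi_{h_i}(d_i/k),\qquad
\Prob(\I_w\text{ is UNSAT})\le\sum_i\Prob\bigl(\U(h_i,d_i/k)\text{ is UNSAT}\bigr).
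\]
\end{lem}

\begin{proof}
Let $w^\circ$ be the weight which is constant on each $\CC_i^k$, with total mass $h_id_i/k$ there, and vanishes elsewhere. Then $\I_{w^\circ}$ is a disjoint union of independent instances $\U(h_i,d_i/k)$. Let $W(i_1,\ldots,i_k)$ be the $w$-mass of $\CC_{i_1}\times\cdots\times\CC_{i_k}$. For a set $S$ of variables put $Q_i=|S\cap\CC_i|/h_i$, and let $w(S^k)$ be the $w$-mass of $S^k$. Then
\begin{equation}\label{eq:amgm}
w(S^k)\le\sum_{i_1,\ldots,i_k}W(i_1,\ldots,i_k)\prod_{j=1}^kQ_{i_j}\le\sum_i\frac{h_id_i}{k}\,Q_i^k=w^\circ(S^k).
\end{equation}
The first step is an equality for block weights. For community measures it holds because a sample without replacement is at most as likely to lie in $S$ as a sample with replacement. The second step is the inequality $\prod_jQ_{i_j}\le\frac1k\sum_jQ_{i_j}^k$.

Let $f$ be either $\Psi$ or the indicator of being UNSAT, and let $\I_t$ be the instance with weight $(1-t)w+tw^\circ$. Differentiating the Poisson probabilities, we get
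\[
\frac{d}{dt}\E f(\I_t)=\sum_\x\bigl(w^\circ(\x)-w(\x)\bigr)\,\E\bigl[f(\I_t\wedge C_\x)-f(\I_t)\bigr],
\]
where $C_\x$ is a clause on $\x$ with independent random signs. For $f=\Psi$, the increment is $-\ln(1-b\langle\one\{\sigma\text{ violates }C_\x\}\rangle)$. Its average over the signs is
\[
2^{-k}\sum_{r\ge1}\frac{b^r}{r}\bigl\langle\one\{\x\in S_r^k\}\bigr\rangle,
\]
where $S_r$ is the set of variables on which $\sigma^1,\ldots,\sigma^r$ all agree. For the indicator, the increment is $0$ if $\I_t$ is UNSAT. Otherwise its average is $2^{-k}\one\{\x\in S^k\}$, where $S$ is the set of variables on which all satisfying assignments agree. In both cases the derivative is non-negative by \eqref{eq:amgm}. Hence $\E f(\I_w)\le\E f(\I_{w^\circ})$, and the lemma follows.
\end{proof}

In the next proof, the passage from one family of matchings to another follows the interpolation for graphs with prescribed degrees \cite{BGT}, in the random walk form due to Salez \cite{Salez}. There the matched objects are half-edges; here they are halves of variables.

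\begin{proof}[Proof of Proposition \ref{prop:merge}]
Let $A_1,A_2$ be the two blocks. Implicit constants depend only on $\beta$ and $\Lambda$.

\smallskip\noindent\emph{Step 1: Cutting the variables.}
The instance $\I_w$ may be generated as follows. For each $k$-tuple of blocks, draw a Poisson number of clauses. Then fill each position of each clause, independently, with a uniform variable of the appropriate block and a uniform sign. Let $\J$ be generated in the same way, with the same Poisson means, after replacing $A_1,A_2$ by sets $A_1^*,A_2^*$ of size $2h$ each.

A \emph{link} is a constraint $\sigma_y=\eps\sigma_z$, where $y\ne z$ belong to $A_1^*\cup A_2^*$ and $\eps=\pm1$. A \emph{matching} is a set of links with no common variables. It has \emph{shape} $(i,j,c)$ if it has $i$ links inside $A_1^*$, $j$ links inside $A_2^*$, and $c$ links between the two. For a perfect matching $M$, let $\J/M$ be obtained from $\J$ by substituting $\eps\sigma_z$ for $\sigma_y$ for every link. The signs in $\J/M$ are still independent and uniform. If $M$ has shape $(h,h,0)$, then $\J/M$ is therefore distributed as $\I_w$. If $M$ has shape $(0,0,2h)$, then the positions belonging to $A_1$ and those belonging to $A_2$ are all filled uniformly from the same $2h$ variables, so that $\J/M$ is distributed as $\I_{w'}$.

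\smallskip\noindent\emph{Step 2: Softening the links.}
Put $\lambda=\ln h$. For any matching $M$, let $H_M(\sigma)$ be the number of violated links, and let
\[
\Psi(\J,M)=-\ln\avg_\sigma e^{-\beta H_\J(\sigma)-\lambda H_M(\sigma)}.
\]
Suppose that $M$ is perfect. The assignments with $H_M=0$ contribute $2^{-2h}e^{-\Psi(\J/M)}$ to the average. Choose one endpoint $y$ in each link. Every assignment is obtained in a unique way from one with $H_M=0$ by flipping some of the chosen endpoints. Flipping $y$ violates one link, and changes $H_\J$ by at most the number $N_y$ of clauses containing $y$. Hence
\[
0\le\Psi(\J/M)+2h\ln2-\Psi(\J,M)\le\sum_y\ln\bigl(1+e^{\beta N_y-\lambda}\bigr)\le\frac1h\sum_ye^{\beta N_y}.
\]
There are $2h$ terms, and each $N_y$ is Poisson with mean at most $\Lambda$, so the right-hand side has expectation $O(1)$.

Let $g(i,j,c)=\E\Psi(\J,M)$, where $M$ is a uniformly random matching of shape $(i,j,c)$, independent of $\J$. It now suffices to prove that
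\begin{equation}\label{eq:goal}
g(0,0,2h)\le g(h,h,0)+O(h^{3/4}).
\end{equation}

\smallskip\noindent\emph{Step 3: The cost of one link.}
Fix $\J$ and $M$, and let $\langle\cdot\rangle$ refer to the measure proportional to $e^{-\beta H_\J-\lambda H_M}$. Put $\theta=1-e^{-\lambda}$. Adding a link between unmatched variables $y,z$ increases $\Psi(\J,M)$ by $-\ln(1-\theta\langle\one\{\sigma_y\sigma_z=-\eps\}\rangle)$. The average of this quantity over $\eps$ is
\[
K(y,z)=\sum_{r\ge1}\frac{\theta^r}{2r}\Bigl\langle\one\bigl\{(\sigma_y^1,\ldots,\sigma_y^r)=\pm(\sigma_z^1,\ldots,\sigma_z^r)\bigr\}\Bigr\rangle .
\]
Define $K(y,y)$ by the same formula. Then $0\le K\le\lambda/2$. For fixed samples, the condition in braces is an equivalence relation between $y$ and $z$. Therefore $K$ is positive semidefinite.

Suppose that $A_1^*$ and $A_2^*$ contain at least $s\ge2$ unmatched variables each. Let $K_{11}$, $K_{22}$, $K_{12}$ be the averages of $K$ over ordered pairs of unmatched variables from the indicated sets. Positive semidefiniteness gives $K_{11}+K_{22}\ge2K_{12}$. Excluding the pairs with $y=z$ lowers each of $K_{11}$ and $K_{22}$ by at most $\lambda/(2s)$. Now, adding a uniformly random link of a given kind to a uniformly random matching of a given shape yields a uniformly random matching of the new shape. Consequently,
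\begin{equation}\label{eq:local}
g(i,j,c+1)\le\frac{g(i+1,j,c)+g(i,j+1,c)}{2}+\frac{\lambda}{2s}
\end{equation}
whenever $2h-2i-c\ge s$ and $2h-2j-c\ge s$. Also, $g$ is non-decreasing in each argument, with increments at most $\lambda/2$. For triples that are not the shape of any matching, set $g=g(0,0,0)$. All values of $g$ then lie in an interval of length $h\lambda$.

\smallskip\noindent\emph{Step 4: Exchanging the links.}
Let $s=\lceil h^{2/3}\rceil$ and $T=2h-2s$. For $0\le c\le T$ put
\[
G(c)=\E\,g(Z,T-c-Z,c),\qquad Z\sim\mathrm{Bin}(T-c,1/2).
\]
For $c<T$, let $Z_1\sim\mathrm{Bin}(T-c-1,1/2)$ and $Z_2=T-c-1-Z_1$. Then
\[
G(c+1)-G(c)=\E\Bigl[g(Z_1,Z_2,c+1)-\frac{g(Z_1+1,Z_2,c)+g(Z_1,Z_2+1,c)}{2}\Bigr].
\]
The numbers $2h-2Z_1-c$ and $2h-2Z_2-c$ equal $2s+1\mp(Z_1-Z_2)$. Thus \eqref{eq:local} applies unless $|Z_1-Z_2|>s$. By Hoeffding's inequality, this exception has probability at most $2e^{-s^2/(4h)}$. Summing over $c$, we obtain
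\[
G(T)-G(0)\le2h\Bigl(\frac{\lambda}{2s}+2h\lambda e^{-s^2/(4h)}\Bigr)=O(h^{1/3}\ln h).
\]
Finally, $G(0)\le g(h,h,0)$ by monotonicity, and $g(0,0,2h)\le g(0,0,T)+s\lambda=G(T)+s\lambda$. This proves \eqref{eq:goal}.
\end{proof}

Suppose that $w$ has $2^J$ blocks of size $L\ge2$, and degrees at most $\Lambda$. Put $N=2^JL$. Merge the blocks in pairs, and repeat until a single block remains, at which point the weight is constant. In round $j=0,1,\ldots,J-1$ we perform $N/(2^{j+1}L)$ merges of blocks of size $2^jL$. The errors in Proposition \ref{prop:merge} form a geometric series, and therefore
\begin{equation}\label{eq:mergeall}
\Psi(w)\ge N\psi_N(\|w\|/N)-C'NL^{-1/4},\qquad C'=C'(\beta,\Lambda).
\end{equation}

We turn to Proposition \ref{prop:clone}. For a simple weight $w$ on $[n]$ and $q\in\mathbb{R}^n$, define $\Gamma(q)\in\mathbb{R}^n$ by
\[
\Gamma_u(q)=k\sum_{x_2,\ldots,x_k}w(u,x_2,\ldots,x_k)\,q_{x_2}\cdots q_{x_k}.
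\]
The function $\Gamma_u$ is homogeneous of degree $k-1$, is affine in each coordinate, and does not depend on $q_u$. The degree of a copy of $u$ in $w^\nu$ is $\Gamma_u(\nu)$. The assumption on codegrees enters through the next lemma, which is proved in Appendix \ref{app}. From now on, $\eps_1,\ldots,\eps_n$ are independent uniform signs.

\begin{lem}\label{lem:disc}
Let $w$ be tame.
\begin{description}
\item{(a)} If $\xi_1,\ldots,\xi_n$ are independent Bernoulli variables with mean $\rho>0$, then $\Gamma_u(\xi/\rho)$ has mean $d(u)$ and variance at most $k\Lambda\eta\rho^{1-k}$.
\item{(b)} $\displaystyle\E\max_{q\in[0,1]^n}\Bigl|\sum_u\eps_u\Gamma_u(q)\Bigr|=o(n)$.
\end{description}
\end{lem}

We also need a standard consequence of the symmetrization and contraction inequalities \cite[Lemma 6.3 and Theorem 4.12]{LT}. Let $Y_1,\ldots,Y_n$ be independent with $\E Y_u=0$ and $|Y_u|\le M$, let $\phi$ be $1$-Lipschitz with $\phi(0)=0$, and let $\mathcal{X}\subset\mathbb{R}^n$ be bounded. Then
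\begin{equation}\label{eq:contr}
\E\sup_{X\in\mathcal{X}}\Bigl|\sum_uY_u\phi(X_u)\Bigr|\le4M\,\E\sup_{X\in\mathcal{X}}\Bigl|\sum_u\eps_uX_u\Bigr| .
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:clone}]
Let $\mathcal{N}=\{0,1,\ldots,L+1\}^n$. For $\nu\in\mathcal{N}$, let $c_u(\nu)$ be the increase in $\Psi(w^\nu)$ caused by adding one more copy of $u$. The new copy lies in a Poisson number of clauses, with mean $\Gamma_u(\nu)\le\Lambda':=\Lambda(L+1)^{k-1}$. Hence $0\le c_u(\nu)\le\beta\Lambda'$.

\smallskip\noindent\emph{Step 1: A uniform law of large numbers.}
We claim that, if $Y_1,\ldots,Y_n$ are independent, have mean $0$, and are bounded in absolute value by a constant $M$, then
\begin{equation}\label{eq:ulln}
\E\max_{\nu\in\mathcal{N}}\Bigl|\sum_uY_uc_u(\nu)\Bigr|=o(n).
\end{equation}
Fix $\nu$, and let $\langle\cdot\rangle$ refer to the instance $\I_{w^\nu}$, which does not depend on $u$. Let $H_u(\sigma,\tau)$ count the violated clauses containing the new copy of $u$, when this copy has the value $\tau$. Then
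\[
c_u(\nu)=-\E\ln\langle U_u\rangle,\qquad U_u(\sigma)=\avg_{\tau=\pm1}e^{-\beta H_u(\sigma,\tau)}.
\]
Truncate the series $-\ln y=\sum_{r\ge1}(1-y)^r/r$ after $R$ terms. If there are $N$ new clauses, then $e^{-\beta N}\le U_u\le1$. The expected truncation error is therefore at most
\[
\delta_R=\E\sum_{r>R}\frac{(1-e^{-\beta N'})^r}{r},
\]
where $N'$ is Poisson with mean $\Lambda'$. The full series sums to $\beta N'$, so $\delta_R\to0$ as $R\to\infty$. Thus, with coefficients $a_r$ depending only on $R$,
\begin{equation}\label{eq:poly}
\Bigl|c_u(\nu)-\sum_{r=0}^Ra_r\,\E\langle U_u\rangle^r\Bigr|\le\delta_R .
\end{equation}

Fix $r\le R$, assignments $\sigma^1,\ldots,\sigma^r$ and signs $\tau^1,\ldots,\tau^r$. The new clauses form a Poisson process. Averaging over them gives $\E\prod_{\ell}e^{-\beta H_u(\sigma^\ell,\tau^\ell)}=e^{-X_u}$, where $X_u\ge0$ is the sum, over all possible new clauses $C$, of the Poisson mean of $C$ multiplied by
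\[
1-\prod_{\ell=1}^r\bigl(1-b\,\one\{(\sigma^\ell,\tau^\ell)\text{ violates }C\}\bigr).
\]
Since $w$ is simple, each new clause contains the new copy exactly once. Expanding the product and summing over the signs of $C$, we find that
\[
X_u=\sum_{\emptyset\ne S\subseteq[r]}\frac{(-1)^{|S|+1}b^{|S|}}{2}\,\one\{\text{the }\tau^\ell,\ \ell\in S,\text{ are equal}\}\;\Gamma_u(q^S).
\]
Here $q^S_v\in[0,L+1]$ is half the number of copies of $v$ on which the assignments $\sigma^\ell$, $\ell\in S$, agree. Neither the coefficients nor the vectors $q^S$ depend on $u$. Hence $X=(X_u)_u$ belongs to the set $\mathcal{X}$ of all non-negative vectors of the form
\[
\sum_{i=1}^{2^R}\gamma_i\,\Gamma(q^i),\qquad|\gamma_i|\le(L+1)^{k-1},\quad q^i\in[0,1]^n .
\]
Averaging over the $\tau^\ell$, the $\sigma^\ell$ and the instance, we conclude that, for every $\nu\in\mathcal{N}$ and $r\le R$, the vector $(\E\langle U_u\rangle^r)_u$ is a convex combination of vectors $(e^{-X_u})_u$ with $X\in\mathcal{X}$. By \eqref{eq:poly},
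\[
\max_{\nu\in\mathcal{N}}\Bigl|\sum_uY_uc_u(\nu)\Bigr|\le M\delta_Rn+\sum_{r=0}^R|a_r|\Bigl(\Bigl|\sum_uY_u\Bigr|+\sup_{X\in\mathcal{X}}\Bigl|\sum_uY_u\bigl(1-e^{-X_u}\bigr)\Bigr|\Bigr).
\]
We have $\E|\sum_uY_u|\le M\sqrt n$. The supremum has expectation $o(n)$, by \eqref{eq:contr} with $\phi(x)=1-e^{-\max(x,0)}$ and Lemma \ref{lem:disc}.(b). Letting first $n$ and then $R$ tend to infinity proves \eqref{eq:ulln}.

\smallskip\noindent\emph{Step 2: Interpolation.}
Give each $u$ one \emph{old} copy and $L\xi_u$ \emph{new} copies. For $0\le t\le1$, given $\xi$, let each old copy be present with probability $1-t$ and each new copy with probability $t$, all independently. Let $\nu_u$ be the number of present copies of $u$, and put $f(t)=\E\Psi(w^\nu)$. This is a polynomial in $t$, with $f(0)=\Psi(w)$ and $f(1)=\E\Psi(w^{L\xi})$.

Given $\xi$, consider a copy of $u$ that is present with probability $\pi<1$. The partial derivative of the expectation with respect to $\pi$ is $\E[\one\{\text{the copy is absent}\}\,c_u(\nu)]/(1-\pi)$. Therefore, for $0<t<1$,
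\[
f'(t)=\E\sum_uY_uc_u(\nu),
\]
where
\[
Y_u=\frac{\#\{\text{absent new copies of }u\}}{1-t}-\frac{\one\{\text{the old copy of }u\text{ is absent}\}}{t}.
\]
Both fractions have mean $1$. Thus the $Y_u$ are independent, have mean $0$, and satisfy $|Y_u|\le L/(1-t)+1/t$. They are correlated with $\nu$, but \eqref{eq:ulln} is uniform in $\nu$, and so $f'(t)=o(n)$ for every fixed $t\in(0,1)$. Moreover, $\E|Y_u|\le2$ gives $|f'(t)|\le2\beta\Lambda'n$. By dominated convergence, $f(1)-f(0)=o(n)$.
\end{proof}

We can now prove the two bounds of Theorem \ref{thm:main} for bounded degrees.

\begin{lem}\label{lem:core}
Consider simple weights $w$ on $[n]$, $n\to\infty$, with degrees bounded by a constant $\Lambda$ and with $\sum_u\max_{v\ne u}d(u,v)=o(n)$. Then
\[
n\,\psi(\|w\|/n)-o(n)\le\Psi(w)\le\sum_u\psi\bigl(d(u)/k\bigr)+o(n).
\]
\end{lem}

\begin{proof}
Choose $\eta\to0$ so slowly that only $o(n)$ variables have a codegree exceeding $\eta$, and set $w$ to zero on all tuples containing one of them. This removes mass $o(n)$, and so changes each of the three expressions by $o(n)$. We may therefore assume that $w$ is tame.

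For a fixed $L$, let $\xi$ be as in Proposition \ref{prop:clone}, and put $w'=w^{L\xi}$ and $d'(u)=\Gamma_u(L\xi)$. The weight $w'$ has one block of size $L$ for each $u$ with $\xi_u=1$, and the degree in this block is $d'(u)$. The variable $d'(u)$ is independent of $\xi_u$, and by Lemma \ref{lem:disc}.(a),
\begin{equation}\label{eq:deg}
\max_u\E\bigl(d'(u)-d(u)\bigr)^2\to0 .
\end{equation}

\smallskip\noindent\emph{Upper bound.}
By Proposition \ref{prop:clone}, Lemma \ref{lem:sep} and \eqref{eq:deg},
\[
\Psi(w)\le\E\sum_uL\xi_u\,\psi_L\bigl(d'(u)/k\bigr)+o(n)=\sum_u\psi_L\bigl(d(u)/k\bigr)+o(n).
\]
Since $L$ is arbitrary and $\psi_L\to\psi$ uniformly on $[0,\Lambda]$, the bound follows.

\smallskip\noindent\emph{Lower bound.}
Fix an integer $L_0\ge2$. Choose $J$ with $L_0\le n/2^J<2L_0$, and put $L=\lceil n/2^J\rceil+1$ and $N=2^JL$. Then $n\le N\le(1+2/L_0)n$. As $L$ takes only finitely many values, Proposition \ref{prop:clone} and \eqref{eq:deg} still apply. The number of blocks of $w'$ is binomial with mean $n/L\le(1-1/L)2^J$, and hence is at most $2^J$ w.h.p.

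Obtain $w''$ from $w'$ by setting it to zero on all tuples that meet a block with $d'(u)>\Lambda+1$. For such a block, $d'(u)\le(\Lambda+1)(d'(u)-d(u))^2$. Thus \eqref{eq:deg} gives $\E\|w'-w''\|=o(n)$. Also,
\[
k\bigl(\|w'\|-\|w\|\bigr)=\sum_uL\xi_u\bigl(d'(u)-d(u)\bigr)+\sum_u(L\xi_u-1)\,d(u),
\]
and both sums have expected absolute value $o(n)$. Hence $\E\bigl|\|w''\|-\|w\|\bigr|=o(n)$.

If there are at most $2^J$ blocks, add blocks of unused variables until there are exactly $2^J$, and apply \eqref{eq:mergeall} to $w''$. This gives
\[
\Psi(w')\ge\Psi(w'')\ge N\psi_N(\|w\|/N)-\beta\bigl|\|w''\|-\|w\|\bigr|-C'NL_0^{-1/4},
\]
where $C'=C'(\beta,\Lambda+1)$ does not depend on $L_0$. If there are more blocks, we use $\Psi(w')\ge0$. Taking expectations and applying Proposition \ref{prop:clone}, we obtain
\[
\Psi(w)\ge N\psi(\|w\|/N)-2C'nL_0^{-1/4}-o(n).
\]
Finally, $N\psi(\|w\|/N)\ge n\psi(\|w\|/n)-2\beta\Lambda n/L_0$, and $L_0$ is arbitrary.
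\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Replacing one clause changes $\Psi$ by at most $\beta$. By the bounded differences inequality, $(\Psi(\I)-\E\Psi(\I))/n\to0$ in probability. Let $w$ be the weight of $\mu_n$ at density $\alpha$. Comparing the numbers of clauses in $\I$ and $\I_w$, we get $\E\Psi(\I)=\Psi(w)+O(\sqrt n)$. By \eqref{eq:VPsi}, both $|\Psi/\beta-V|/n$ and $|\psi/\beta-e_k|$ are at most $(\ln2)/\beta$. The statements on $V$ therefore follow from those on $\Psi$ by taking $\beta$ large, and it remains to estimate $\Psi(w)$. Spreadness means that $\sum_u\max_{v\ne u}d(u,v)=o(n)$.

\smallskip\noindent(a) We reduce to bounded degrees by splitting the frequent variables. Fix $\Lambda>0$, and replace each $u$ by $s_u=\max\{1,\lceil d(u)/\Lambda\rceil\}$ pieces. Give each tuple of pieces of $x_1,\ldots,x_k$ the weight $w(\x)/(s_{x_1}\cdots s_{x_k})$. The result is a simple weight $\widetilde w$ on $\widetilde n$ variables, where $n\le\widetilde n\le(1+k\alpha/\Lambda)n$. Its mass is $\alpha n$ and its degrees are at most $\Lambda$. Pieces of distinct variables $u,v$ have codegree $d(u,v)/(s_us_v)$, and pieces of the same variable have codegree $0$. Thus Lemma \ref{lem:core} applies to $\widetilde w$.

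We claim that $\Psi(\widetilde w)\le\Psi(w)$. Take independent uniform signs $\zeta_y$, one for each piece $y$. In $\I_{\widetilde w}$, substitute $\zeta_y\sigma_u$ for $\sigma_y$ whenever $y$ is a piece of $u$. The resulting instance $\I^\zeta$ is distributed as $\I_w$, and $\E_\zeta\,e^{-\Psi(\I^\zeta)}=e^{-\Psi(\I_{\widetilde w})}$. The claim follows from Jensen's inequality. Consequently,
\[
\Psi(w)\ge\widetilde n\,\psi(\alpha n/\widetilde n)-o(n)\ge n\psi(\alpha)-\frac{\beta k\alpha^2}{\Lambda}\,n-o(n).
\]
Since $\Lambda$ is arbitrary, (a) follows.

\smallskip\noindent(b) Set $w$ to zero on all tuples containing a variable with $p_u>K/n$. This removes mass $o(n)$, and so changes both $\Psi(w)$ and $\sum_u\psi(d(u)/k)$ by $o(n)$. The remaining degrees are at most $\alpha K$, and the upper bound of Lemma \ref{lem:core} applies.

\smallskip\noindent(c) If $p_u>2k/n$, then $p_u\le2|p_u-k/n|$. Hence a balanced sequence satisfies the assumption of (b) with $K=2k$. As $\psi$ is Lipschitz, $\frac1n\sum_u\psi(\alpha np_u/k)\to\psi(\alpha)$, and the bounds in (a) and (b) match.
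\end{proof}

For Theorem \ref{thm:exact} we need one more known result. Add uniformly random clauses on $N$ variables one at a time, the $k$ literals of each being independent. Let $T_N$ be the largest $m\le2^{k+1}N$ such that the first $m$ clauses are satisfiable. Then $\mathrm{Var}(T_N)=O(N^{1+2/k})$; see \cite{OpenAI1} and \cite[Proposition 3.5]{Gamarnik}. The bounded variables $T_N/N$ converge in probability to $r_k$, so $\E T_N/N\to r_k$. Applying Chebyshev's inequality to $T_N$ and to the Poisson number of clauses, we get, for each fixed $\alpha<r_k$,
\begin{equation}\label{eq:tail}
\Prob\bigl(\U(N,\alpha)\text{ is UNSAT}\bigr)=O\bigl(N^{-(k-2)/k}\bigr).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
(a) The assumption implies that $\min_ih_i\to\infty$. By Example \ref{ex}.(a) the sequence is spread, and Corollary \ref{cor}.(a) settles the case $\alpha>r_k$.

Now let $\alpha<\alpha'<r_k/\kappa$, and let $w$ be the weight of $\mu_n$ at density $\alpha'$. Its degrees satisfy $d_i/k\le\kappa\alpha'<r_k$. By Lemma \ref{lem:sep} and \eqref{eq:tail},
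\[
\Prob(\I_w\text{ is UNSAT})\le\sum_i\Prob\bigl(\U(h_i,\kappa\alpha')\text{ is UNSAT}\bigr)=O\Bigl(\sum_ih_i^{-(k-2)/k}\Bigr)\to0 .
\]
The instance $\I_w$ has at least $\alpha n$ clauses w.h.p. It can therefore be coupled so as to contain w.h.p.\ a random instance in $F(n,\alpha n,\mu_n)$, which is thus SAT w.h.p.

\smallskip\noindent(b) Here $\kappa=1$, and
\[
\sum_ih_i^{-(k-2)/k}=B\,(n/B)^{-(k-2)/k}=\bigl(B^{2k-2}/n^{k-2}\bigr)^{1/k}\to0 .
\]
The claim follows from (a).
\end{proof}

\section{Conclusions}\label{sec:conc}

Among spread clause distributions with fair signs, the uniform one is the most satisfiable, up to $o(n)$ violated clauses, and every balanced one does equally well. Thus, within this class, structure can move the threshold only downwards, and only for one of two reasons. Either some variables are more frequent than others, or there are obstructions which disappear when $o(n)$ clauses are removed.

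Several questions remain. We do not know whether Corollary \ref{cor}.(a) holds without spreadness, that is, whether any distribution on $k$-sets at all can yield a threshold above $r_k$. We have proved exact satisfiability only for large communities, and the range of $B$ in Theorem \ref{thm:exact} is simply the one that \eqref{eq:tail} provides. Is the threshold exactly $r_k$ for, say, clauses on arithmetic progressions? Finally, our error terms are too large to say anything about the transition window. Is the window of $k$-partite random $k$-SAT the same as that of random $k$-SAT?

\appendix
\section{Proof of Lemma \ref{lem:disc}}\label{app}

(a) Since $w$ is simple, we can write $\Gamma_u(q)=\sum_Sa_S\prod_{v\in S}q_v$, where $S$ runs over the $(k-1)$-element subsets of $[n]\setminus\{u\}$. The coefficients are non-negative, and satisfy $\sum_Sa_S=d(u)$ and $\sum_{S\ni v}a_S=d(u,v)$. For $q=\xi/\rho$ each product has mean $1$, which gives the mean. The products corresponding to $S$ and $S'$ have covariance $\rho^{-|S\cap S'|}-1$. This is $0$ for disjoint sets, and is at most $\rho^{1-k}$ in any case. The variance is therefore at most
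\[
\rho^{1-k}\sum_{S\cap S'\ne\emptyset}a_Sa_{S'}\le\rho^{1-k}\sum_{v\ne u}d(u,v)^2\le\rho^{1-k}\,\eta\,(k-1)\,d(u)\le k\Lambda\eta\rho^{1-k}.
\]

\noindent(b) We use random sparsification, in the spirit of Maurey's empirical method. Denote the expectation in question by $D_n$. The sum is affine in each coordinate of $q$, so the maximum is attained on $\{0,1\}^n$. Fix $0<\rho<1$, take $\xi$ as in (a), independent of the signs, and let $q\xi$ be the coordinatewise product. Then $\Gamma(q)=\E_\xi\,\Gamma(q\xi/\rho)$, and hence
\[
D_n\le\E_\xi\,\E_\eps\max_{q\in\{0,1\}^n}\Bigl|\sum_u\eps_u\Gamma_u(q\xi/\rho)\Bigr| .
\]
Given $\xi$, there are at most $2^{|\xi|}$ distinct vectors $\Gamma(q\xi/\rho)$, where $|\xi|=\sum_v\xi_v$. Each has Euclidean norm at most $\|\Gamma(\xi/\rho)\|_2$. For any $m$ vectors $z$ of norm at most $a$, the standard sub-Gaussian maximal inequality gives $\E\max_z|\sum_u\eps_uz_u|\le a\sqrt{2\ln(2m)}$. By the Cauchy--Schwarz inequality and part (a),
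\[
D_n\le\E\Bigl[\|\Gamma(\xi/\rho)\|_2\sqrt{2(|\xi|+1)}\Bigr]\le\sqrt{n\bigl(\Lambda^2+k\Lambda\eta\rho^{1-k}\bigr)}\;\sqrt{2(\rho n+1)} .
\]
Since $\eta\to0$, we get $\limsup D_n/n\le\Lambda\sqrt{2\rho}$. As $\rho$ is arbitrary, $D_n=o(n)$. \qed

\end{document}
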